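# THE WORST-CASE VALUE OF KNOWING THE TERMINAL BRACKET IN PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a stock have return $dZ+dA$, where $Z$ is a continuous martingale with bracket $A$ and $A(T)\le L$. Suppose that $Z$ stays a martingale when $A(T)$ is disclosed at time zero. The disclosure is known to be worthless under constant relative risk aversion. We show that if the relative risk tolerance may vary in $[a,b]$, its worst-case value, as a factor on initial capital, is $1+(b-a)^2L/(1+b)$ up to absolute constants. The exact constant is found when $a$ and $b$ tend to a common positive limit and $(b-a)^2L\to\infty$. For decreasing relative risk aversion, the growth in $L$ drops to $\sqrt L$. An application is given.

**Key words:** Portfolio selection, stochastic clock, value of information, universal portfolio.

**MSC (2020):** 91G10, 93E20, 60G44.

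## 0 Introduction

This paper determines how far the portfolio theorem of Framstad [7, Theorem 3] extends beyond constant relative risk aversion (CRRA). That theorem concerns a stock driven by a continuous martingale $Z$, with drift proportional to $A=[Z,Z]$. It says that Merton's constant proportion is optimal if $Z$ remains a martingale when $A(T)$ is added to the filtration. The proof tells the investor $A(T)$ and observes that she has no use for it.

One might hope that the information is worth little when risk aversion is nearly constant, or at least that a fixed multiple of the initial capital makes up for it. We show that the multiple needed can grow linearly with the size of $A(T)$, and no faster. This happens for utilities arbitrarily close to CRRA, and with a volatility which is independent of the driving Brownian motion and arbitrarily close to constant.

For CRRA investors, Kallsen and Muhle-Karbe [9] carry the conditioning argument over to returns with conditionally independent increments, and Blanchet-Scalliet et al. [2] treat random horizons. For general utilities the optimal portfolio depends on the horizon; see Gollier and Zeckhauser [8]. Bouchard and Pham [3] give a duality theory for random horizons, Dybvig, Rogers and Back [5] treat long known horizons, and Amendinger, Becherer and Schweizer [1] attach a monetary value to initial information. We know of no earlier estimate of the value of $A(T)$ which is uniform over a class of non-CRRA utilities.

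The closest quantitative result is due to Ordentlich and Cover [11], who price the best constant proportion in hindsight. That price grows like the square root of the variance, which turns out to be the right order here under decreasing relative risk aversion, but not in general. Our upper bounds use their claim and Cover's mixtures of constant proportions [4]. The duality step in our lower bound is a dynamic analogue of the relation between Rényi capacity and minimax redundancy [6]. The main point is that a single kink in the marginal utility makes nearby values of $A(T)$ call for almost disjoint bets.

Section 1 states and proves the main theorem. Section 2 discusses its hypotheses and treats decreasing relative risk aversion. Section 3 extends the hindsight price of [11] to all long-only payoffs of the terminal stock price.

## 1 The main result

Let $Z$ be a continuous martingale on $[0,T]$, null at zero, for a filtration $\{\mathcal F_s\}$ satisfying the usual conditions. We call $A=[Z,Z]$ the *clock*. In [7], wealth follows $dX=uX(\mu\,dA+\sigma\,dZ)$. If $\theta=\mu/\sigma\ne0$, replacing $(Z,A,u)$ by $(\theta Z,\theta^2A,\sigma u/\theta)$ turns this into

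$$dX=uX\,dY,\qquad Y=Z+A. \tag{1}$$

Let $\{\mathcal G_s\}$ be the usual augmentation of $\{\mathcal F_s\vee\sigma(A(T))\}$. By a *market* we mean any such set-up in which

$$0<A(T)\le L\quad\text{and}\quad Z\text{ is a }\{\mathcal G_s\}\text{-martingale}. \tag{2}$$

For $0<a<b<\infty$, let $\mathcal U(a,b)$ consist of the utilities $g\in C^1(0,\infty)$ with $g'>0$ and

$$\xi^{-1/a}\le g'(\xi x)/g'(x)\le \xi^{-1/b}\qquad(x>0,\ \xi\ge1). \tag{3}$$

For smooth $g$, this says that the relative risk tolerance $-g'(x)/(xg''(x))$ lies in $[a,b]$.

A predictable control $u$ is *admissible* if $\int_0^Tu^2dA<\infty$ and $\mathbb E[g^-(X(T))]<\infty$. Write $V_{\mathcal F}(x)$ and $V_{\mathcal G}(x)$ for the suprema of $\mathbb E[g(X(T))]$ with $X(0)=x$ in the two filtrations. The worst-case value of knowing $A(T)$ is

$$\rho=\rho(a,b,L)=\sup\,\inf\{\lambda>0:\ V_{\mathcal F}(\lambda x)\ge V_{\mathcal G}(x)\}, \tag{4}$$

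where the supremum is over all markets, all $g\in\mathcal U(a,b)$ and all $x>0$. The class is invariant under scaling of wealth, so we take $x=1$. In the case $a=b$, [7, Theorem 3] corresponds to $\rho=1$. Put

$$\delta=b-a,\qquad \Lambda=\delta^2L,\qquad \gamma(k)=k^{k/(1-k)},\qquad \gamma(1)=1/e.$$

**THEOREM 1.**

*a) There is an absolute constant $c_0>0$ such that for all $0<a<b$ and $L>0$,*

$$c_0\Big(1+\frac{\Lambda}{1+b}\Big)\le\rho\le\min\Big\{1+\frac\Lambda b,\ \frac\Lambda6+4\sqrt\Lambda+10\Big\}\le 11\Big(1+\frac\Lambda{1+b}\Big).$$

*b) If $a,b\to k\in(0,\infty)$ and $\Lambda\to\infty$, then $\rho/\Lambda\to\gamma(k)/6$.*

*c) The upper bounds are achieved by feedback controls $u(A,Y)\in[a,b]$ which depend neither on $g$ nor on the market. The lower bounds hold even if (4) is restricted to markets $Z=W\circ A$, with $W$ a Brownian motion independent of $A$ and*

$$(1-\epsilon)L/T\le dA/ds\le L/T .$$

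*Here $\epsilon=1/2$ in a), and $\epsilon=\sqrt{8\delta/b}\to0$ in b).*

*Proof.* Let $\varphi_t$ be the centred normal density of variance $t$, let $N$ be standard normal, and let $U$ be uniform on $[0,1]$. Write $\mathcal M_p(\xi)=(\mathbb E\xi^p)^{1/p}$ for the power mean, with $\mathcal M_0$ the geometric mean; it is nondecreasing in $p$.

Put $\psi_k(\xi)=\int_1^\xi x^{-1/k}dx$. Then $\mathbb E\psi_k(\xi)$ has the sign of $\mathcal M_{1-1/k}(\xi)-1$. Integrating (3) gives

$$\psi_a(\xi)\le\frac{g(\xi x)-g(x)}{xg'(x)}\le\psi_b(\xi)\qquad(x,\xi>0). \tag{5}$$

Since $\mathbb EU^{1/k-1}=k$, we have (by continuity if $k=1$)

$$\mathcal M_{1-1/k}(1/U)=1/\gamma(k),\qquad \mathcal M_{1-k}(U^{1/k}/k)=\gamma(k). \tag{6}$$

**Step 1: The informed investor.** This is the standard martingale method [10]. Define $h$ by $g'(h(y))=e^{-y}$. Condition (3) says exactly that $\log h$ is Lipschitz with slopes in $[a,b]$. For $t>0$, choose $c(t)$ so that with

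$$h_t(w)=h(w-c(t)),\qquad q_t=h_t\varphi_t,$$

the function $q_t$ is a probability density. Note that $c$ is bounded on $(0,L]$.

Call $M$ *harmonic* if $M(t,\cdot)=\varphi_{L-t}*M(L,\cdot)$, where $\log M(L,\cdot)$ has slopes in $[a,b]$. By Itô's formula, $M(A,Y)$ is the wealth generated from capital $M(0,0)$ by the control $(\partial_w\log M)(A,Y)\in[a,b]$. This control is admissible, since $g\circ M$ grows at most exponentially in $w$. In the same way, an investor who knows $t=A(T)$ can reach $X^*=h_t(Y(T))$ from capital $1$.

For real $\lambda$, the process $\exp(i\lambda Z+\lambda^2A/2)$ is a bounded $\mathcal G$-martingale. Hence, given $\mathcal G_0$, the variable $Y(T)$ has density $e^{w-t/2}\varphi_t(w)$. With $D=e^{-Y+A/2}$, it follows that $\mathbb E[D(T)X^*\mid\mathcal G_0]=1$. Moreover $g'(X^*)=e^{c(t)-t/2}D(T)$, and $DX$ is a $\mathcal G$-supermartingale for every wealth process $X$. By concavity,

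$$\mathbb E[g(X(T))-g(X^*)\mid\mathcal G_0]\le e^{c(t)-t/2}(X(0)-1).$$

Thus $V_{\mathcal G}(1)=\mathbb E g(X^*)$, and the infimum in (4) is always at least $1$.

Consequently $\rho\le M(0,0)$ for any harmonic $M$ such that, for all $g\in\mathcal U(a,b)$ and $0<t\le L$,

$$\int\big[g(M(t,w))-g(h_t(w))\big]e^w\varphi_t(w)\,dw\ge0. \tag{7}$$

Since $e^wg'(h_t(w))=e^{c(t)}$, inequality (5) shows that (7) follows from

$$\int\psi_a\big(M(t,w)/h_t(w)\big)\,q_t(w)\,dw\ge0. \tag{8}$$

**Step 2: The bound $1+\Lambda/b$.** The constant control $r$ corresponds to $e_r(t,w)=e^{rw-r^2t/2}$, and $e_r(t,w)\varphi_t(w)=\varphi_t(w-rt)$. Take

$$M=e_a+\frac{\delta L}b\int_a^be_r\,dr,\qquad M(0,0)=1+\frac\Lambda b .$$

Fix $t$ and put $G(w)=e^wg'(M(t,w))$. By (3), $\log G$ is Lipschitz with slopes at most $1-a/b$. Hence $G'\le(\delta/b)G$.

The ratio $h_t/e_a$ is nondecreasing and $h_t/e_b$ is nonincreasing. So $q_t$ lies stochastically between the normal laws with means $at$, $bt$ and variance $t$. The quantile coupling gives a variable $\Theta$ with density $q_t$ and $\sqrt tN+at\le\Theta\le\sqrt tN+bt$. Integrating $G'$ from $\sqrt tN+at$ to $\Theta$, we get

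$$\int Gh_t\varphi_t=\mathbb EG(\Theta)\le\mathbb EG(\sqrt tN+at)+\frac{\delta t}b\int_a^b\mathbb EG(\sqrt tN+rt)\,dr\le\int GM\varphi_t .$$

As $g(M)-g(h_t)\ge g'(M)(M-h_t)$, this proves (7).

**Step 3: The remaining upper bounds.** The function $m(r)=(r-a)^+(b-r)^+/\delta$ is $1$-Lipschitz. Put

$$\Pi=\int_a^bm(r)e_r\,dr,\qquad H=\max_{a\le r\le b}e_r,\qquad \bar H(t,\cdot)=\varphi_{L-t}*H(L,\cdot).$$

Both $\Pi$ and $\bar H$ are harmonic, and $\bar H\ge H$. Direct integration gives

$$L\Pi(0,0)=\Lambda/6,\qquad \bar H(0,0)=\int\max_{a\le r\le b}\varphi_L(w-rL)\,dw=1+\sqrt{\Lambda/2\pi}.$$

The latter is the price found in [11]. We claim that for $0<t\le L$,

$$h_t\le v\,L\Pi(t,\cdot)+10\bar H(t,\cdot), \tag{9}$$

where $v:\mathbf R\to[0,1]$ is stochastically smaller than $U$ under $q=q_t$.

For $w\le at$, the monotonicity of $h_t/e_a$ gives $1\ge\int_w^\infty q\ge h_t(w)/(2e_a(t,w))$. The case $w\ge bt$ is symmetric. Thus outside $(at,bt)$ we have $h_t\le2H$, which implies both (9) and $q<\beta:=t^{-1/2}$.

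For $\tau\in[0,1]$, let $E_\tau=\{w:q(w)\le\tau m(w/t)+3\beta\}$. We show that

$$\int_{E_\tau}q\ge\tau. \tag{10}$$

We may assume that some $w_0=r_0t$ lies outside $E_\tau$; then $a<r_0<b$. Since $\int q=1$, there is a point $w_2\in[w_0,w_0+\sqrt t]$ with $q(w_2)\le\beta$. Let $w_1$ be the last point of $[w_0,w_2]$ at which $q(w)\ge\tau m(w/t)+3\beta$. Then $(w_1,w_2]\subset E_\tau$ and $q(w_1)\ge\tau m(r_0)+2\beta$. Since $-q'(w)\le(w/t-a)q(w)$,

$$\tau m(r_0)+\beta\le q(w_1)-q(w_2)\le(r_0-a+\beta)\int_{w_1}^{w_2}q .$$

The same argument applies to the left of $w_0$, using $q'(w)\le(b-w/t)q(w)$. Adding the two contributions,

$$\int_{E_\tau}q\ge(\tau m(r_0)+\beta)\Big(\frac1{r_0-a+\beta}+\frac1{b-r_0+\beta}\Big)\ge\frac{\tau m(r_0)+\beta}{m(r_0)+\beta}\ge\tau .$$

This proves (10). In particular the closed set $E_1$ has full mass, so $E_1=\mathbf R$. By (10), the function $v(w)=\min\{\tau\in[0,1]:w\in E_\tau\}$ is stochastically smaller than $U$. Next,

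$$t\,\Pi(t,w)\varphi_t(w)=\mathbb E\,m(w/t+\beta N)\ge m(w/t)-0.8\beta,$$

so $q\le v\,t\Pi\varphi_t+3.8\beta$. On $[at,bt]$ we have $H\varphi_t=\beta/\sqrt{2\pi}$. As $3.8\sqrt{2\pi}<10$, claim (9) follows.

Taking $M=L\Pi+10\bar H\ge h_t$ gives $\rho\le\Lambda/6+4\sqrt\Lambda+10$. The last inequality in a) follows from this bound if $b\le1$, and from Step 2 if $b\ge1$.

For b), fix $\lambda>\gamma(k)$ and take $M=\lambda L\Pi+10R\bar H$ with a constant $R$. By (9), $M/h_t\ge\min(\lambda/v,R)$. The integral in (8) is therefore at least $\mathbb E\psi_a(\min(\lambda/U,R))$. By (6), we can fix $R$ so that this is positive at $a=k$, and hence for all $a$ near $k$. Thus $\limsup\rho/\Lambda\le\lambda/6$, and we let $\lambda\downarrow\gamma(k)$.

**Step 4: A dual bound.** Fix $g$. Consider a measurable family of deterministic continuous clocks $A^z$, indexed by a bounded interval $I$, with $A^z(T)=t(z)\in(0,L]$. Under a reference measure $\mathbf Q$, let $z$ be uniform on $I$ and let $B$ be an independent Brownian motion on $[0,L]$. Put $A=A^z$, $Y=B\circ A$ and $Z=Y-A$, and let $\{\mathcal F_s\}$ be the usual filtration of $Y$. Every wealth process is then a continuous $\mathbf Q$-supermartingale. Let $\mathbf Q_z$, with expectation $\mathbb E_z$, be obtained by fixing $z$ and weighting the law of $B$ by $X^*=h_{t(z)}(B(t(z)))$.

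*Suppose that $\eta>0$ is bounded and $\mathcal F_T$-measurable, and that*

$$|I|\,\mathbb E_{\mathbf Q}[\eta X(T)]\le X(0) \tag{11}$$

*for every $\mathcal F$-adapted wealth process. Let $\nu(z)$ be the power mean $\mathcal M_{1-b}(\eta)$ under $\mathbf Q_z$, and suppose that $\nu>0$ on $I$. Then*

$$\rho\ge\int_I\nu(z)\,dz. \tag{12}$$

To see this, define $\mathbf P\sim\mathbf Q$ as follows. The index $z$ has density $C\nu(z)e^{t(z)/2-c(t(z))}$, where $C$ normalizes, and $W(t)=B(t)-t$ is an independent Brownian motion. Then $Z=W\circ A$, and (2) holds.

Maximizing over $\xi$ verifies the Young inequality $\psi_b(\xi)+\psi_{1/b}(y)\le\xi y-1$. Apply it with $\xi=X(T)/X^*$ and $y=\eta/\nu(z)$, noting that $\mathbb E_z\psi_{1/b}(y)=0$. Together with (5), it gives

$$\mathbb E_{\mathbf P}[g(X(T))]-V_{\mathcal G}(1)\le C\int_I\nu(z)\,\mathbb E_z\psi_b(\xi)\,dz\le C\Big(|I|\,\mathbb E_{\mathbf Q}[\eta X(T)]-\int_I\nu\Big).$$

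By (11), $V_{\mathcal F}(x)<V_{\mathcal G}(1)$ whenever $x<\int_I\nu$. This proves (12).

We shall also use the implication

$$e^{-by}h'(y)\text{ nonincreasing}\quad\Longrightarrow\quad c'\le b/2. \tag{13}$$

Indeed, $F(t,\cdot)=\varphi_t*h$ then satisfies $F_{yy}\le bF_y$, and differentiating $F(t,-c(t))=1$ gives $c'=F_{yy}/(2F_y)$.

**Step 5: The example.** Assume $\delta\le b/32$ and $\Lambda\ge1$, and put $\epsilon=\sqrt{8\delta/b}\le1/2$. Rescale calendar time so that $T=L$. Take

$$h(y)=Ke^{\min(ay,\,by)}, \tag{14}$$

with $K$ chosen so that $c(L)=aL$. We index terminal clock values by the position of the kink,

$$z(t)=\delta L\,\big(c(t)/t-a\big).$$

By (13), $c(t)\ge at$ for $t\le L$, and $z'=(\delta L/t)(c'-c/t)\le-\delta b/4$. Hence $z(\cdot)$ has a decreasing inverse $t(z)$ on $I=[0,\Lambda)$, with $t(0)=L$ and $|t'|\le\epsilon^2/(2\delta^2)$.

The clock will reveal the binary digits of $z/\Lambda$ one at a time. Fix an integer $n\ge0$. For $0\le j\le n$, put $\ell_j=2^{j-n}\Lambda$ and $s_j=L-\epsilon\ell_j/\delta^2$. Let $I_j=[z_j,z_j+\ell_j)$ be the dyadic subinterval of $I$ of length $\ell_j$ which contains $z$. Put $z_{-1}=z$ and $s_{-1}=L$. Define $A^z$ by linear interpolation of $A^z(0)=0$ and

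$$A^z(s_j)=t_j:=s_j-L+t(z_j),\qquad j=n,\dots,0,-1.$$

Its slope is $1$ up to time $s_n=(1-\epsilon)L$. Afterwards the slope lies in $[1-\epsilon,1]$, because

$$0\le t(z_j)-t(z_{j-1})\le\frac{\epsilon^2\ell_j}{2\delta^2}\le\epsilon\,(s_{j-1}-s_j).$$

The clock up to time $s_j$ carries the same information as $I_j$, and its slope just after $s_j$ reveals $z_{j-1}$. So under $\mathbf Q$, given $\mathcal F_{s_j-}$, the index $z$ is uniform on $I_j$, while $z_{j-1}$ is $\mathcal F_{s_j}$-measurable.

We build $\eta$ by guessing each digit from the stock price. Put $\hat z_j=\delta L(B(t_j)/t_j-a)$, which is $\mathcal F_{s_j-}$-measurable. Fix $\alpha\in(0,1/26]$. For $1\le j\le n$, let $\eta_j=1-\alpha2^{-j}$ if $z$ and $\hat z_j$ lie on the same side of the midpoint of $I_j$, and $\eta_j=\alpha2^{-j}$ otherwise. The midpoint counts as lying to the right. Let $\eta_0$ be a bounded positive function of $(z,\hat z_0)$, specified below, whose integral over $z\in I_0$ is at most $1$ for fixed $\hat z_0$. Put $\eta=\eta_0\eta_1\cdots\eta_n$.

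Each $\eta_j$ is $\mathcal F_{s_j}$-measurable. Its $\mathbf Q$-mean given $\mathcal F_{s_j-}$ is $1/2$ for $j\ge1$, and at most $1/\ell_0$ for $j=0$. By continuity, $X(s_j)$ is $\mathcal F_{s_j-}$-measurable. Conditioning successively at $s_0,s_0-,s_1,s_1-,\dots$ gives $\mathbb E_{\mathbf Q}[\eta X(T)]\le X(0)/(2^n\ell_0)$, which is (11).

Now fix $z$, and write $t=t(z)$ and $\kappa=z/\Lambda$. We have $\hat z_j-z=(L/t)y+G_j$, where

$$y=\delta\,(B(t)-c(t)),\qquad G_j=\delta L\,\big(B(t_j)/t_j-B(t)/t\big).$$

For Brownian motion, $G_j$ is independent of $B(t)$. Under $\mathbf Q_z$ it is therefore still centred normal and independent of $y$. As $t\ge t_j\ge L/2$,

$$\operatorname{Var}G_j=\delta^2L^2\frac{t-t_j}{t\,t_j}\le4\epsilon\ell_j. \tag{15}$$

Since $c(t)/t=a+\delta\kappa$, the $\mathbf Q_z$-density of $y$ is proportional to

$$\exp\Big(-\chi_\kappa(y)-\frac{y^2}{2\delta^2t}\Big),\qquad\chi_\kappa(y)=\max\{\kappa y,(\kappa-1)y\}. \tag{16}$$

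This expression is at least $e^{-2}$ on $[-1,1]$, so the density is at most $4e^{-\chi_\kappa}$.

Call $z$ *good* if $\alpha\le\kappa\le1-\alpha$ and, for every $1\le j\le n$, its distance to the midpoint of $I_j$ is at least $d_j=\alpha2^{-j/4}\ell_j$. The other points have measure at most $2\alpha\Lambda\sum_{j\ge0}2^{-j/4}<13\alpha\Lambda$.

For good $z$, let $J$ be the largest $j\ge1$ with $|\hat z_j-z|\ge d_j$, and let $J=0$ if there is none. All guesses with $j>J$ are right, so

$$\eta\ge(1-\alpha)(\alpha/2)^{J^2}\eta_0. \tag{17}$$

For $j\ge1$, (15) and (16) give

$$\mathbf Q_z(J=j)\le\mathbf Q_z(|y|\ge d_j/4)+\mathbf Q_z(|G_j|\ge d_j/2)\le\frac{10}\alpha\exp\Big(-\frac{\alpha^22^{j/2}\ell_0}{16}\Big). \tag{18}$$

Since $j^2=O(2^{j/2})$, there is $C_\alpha\ge1$, depending only on $\alpha$, such that

$$\mathbb E_z\big[(2/\alpha)^{pJ^2}\big]\le2\qquad\text{whenever } p\ge1 \text{ and } \ell_0\ge C_\alpha p. \tag{19}$$

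**Step 6: The lower bound in a).** First let $\delta\le b/32$. Take $\alpha=1/26$ and $p=1+b$. If $\Lambda\ge C_\alpha p$, choose $n$ so that $C_\alpha p\le\ell_0<2C_\alpha p$, and take $\eta_0=1/\ell_0$. Then $\nu>0$ everywhere. For good $z$, (17) and (19) give $\nu(z)\ge\mathcal M_{-p}(\eta)\ge1/(3\ell_0)$. At least half of $I$ is good, so (12) yields

$$\rho\ge\frac\Lambda{12C_\alpha(1+b)}.$$

If $\Lambda<C_\alpha p$, the same inequality follows from $\rho\ge1$.

If $\delta>b/32$, replace $a$ by $31b/32$. This shrinks the class of utilities and divides $\Lambda$ by at most $32^2$. Together with $\rho\ge1$, this proves a).

**Step 7: The lower bound in b).** Now $\epsilon\to0$. Fix $\alpha$, and choose $n$ so that $\ell_0\to\infty$, $\epsilon\ell_0\to0$ and $\ell_0/\Lambda\to0$. The function $f_\kappa=\kappa(1-\kappa)e^{-\chi_\kappa}$ is a probability density, under which $e^{-\chi_\kappa}$ is uniform on $[0,1]$. With $\bar\kappa\Lambda$ the midpoint of $I_0$, take

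$$\eta_0=k^{-1}f_{\bar\kappa}\big((\hat z_0-z)/k\big).$$

Since $\hat z_0$ has Gaussian tails under $\mathbf Q_z$, we have $\nu>0$ everywhere.

Consider any sequence of good points along which $\kappa\to\kappa_*$. By (15) and (16), the law of $\hat z_0-z$ tends to $f_{\kappa_*}$. By (18), $\mathbf Q_z(J=0)\to1$. The right-hand side $\zeta$ of (17) is uniformly bounded and therefore converges in law to

$$\zeta_*=(1-\alpha)\kappa_*(1-\kappa_*)\,U^{1/k}/k .$$

Moreover $\chi_{\bar\kappa}(\hat z_0-z)\le(1+o(1))\chi_\kappa(y)+|G_0|$. With the density bound for $y$, this shows that $\limsup\mathbb E_z\eta_0^{-p}<\infty$ for $0<p<k$. By (19) and Hölder's inequality, the same holds for $\zeta$.

Uniform integrability now gives $\mathcal M_p(\zeta)\to\mathcal M_p(\zeta_*)$ for every nonzero $p\in(-k,1-k)$. Eventually $p<1-b$, so letting $p\uparrow1-k$ and using (6),

$$\liminf\nu(z)\ge\mathcal M_{1-k}(\zeta_*)=(1-\alpha)\gamma(k)\,\kappa_*(1-\kappa_*). \tag{20}$$

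The sequence was arbitrary, so $\nu(z)\ge(1-\alpha)\gamma(k)\kappa(1-\kappa)-o(1)$ uniformly over good $z$. By (12),

$$\liminf\rho/\Lambda\ge(1-\alpha)\gamma(k)\Big(\frac16-\frac{13\alpha}4\Big).$$

Letting $\alpha\downarrow0$ proves b). The controls of Steps 2 and 3 and the markets of Step 5 have the properties stated in c). □

## 2 Ramifications

### 2.1 The extremal utility

Up to the unit of wealth, (14) is the utility with

$$g'(x)=\min\{x^{-1/a},\,x^{-1/b}\}.$$

Its relative risk aversion takes a single upward step. For $\delta\le b/32$, this one utility gives the lower bounds for every $L$. The initial capital and the law of the clock do depend on $L$, and we make no claim about typical clocks.

For fixed $a<b$, Theorem 1 gives the order of $\rho$ as $L\to\infty$, but not its leading constant. No attempt was made to optimize $c_0$.

### 2.2 Bounds on risk aversion

The upper bound $1+\Lambda/b\le1+bL$ is uniform in $a$, so arbitrarily high risk aversion does no harm. Low risk aversion does: for fixed $a$ and any fixed $L>0$, Theorem 1 a) gives $\rho\to\infty$ as $b\to\infty$. Hence no finite multiple of the capital replaces knowledge of $A(T)$ for all concave utilities, however small the bound on $A(T)$.

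### 2.3 Unknown preferences

By Theorem 1 c), a manager who knows only $a$, $b$ and $L$ can serve every client in $\mathcal U(a,b)$ with one fund. In the limit b), not knowing $A(T)$ is thus asymptotically as costly, in the worst case, as knowing neither $A(T)$ nor the utility.

### 2.4 Decreasing relative risk aversion

Relative risk aversion is nonincreasing exactly when $\log h$ is convex. Let $\rho^\downarrow$ be the supremum (4) restricted to such utilities. Both the order and the factor $\gamma(k)$ are then replaced by their square roots.

**THEOREM 2.**

*a) For all $0<a<b$ and $L>0$, we have $\rho^\downarrow\le1+\sqrt{\Lambda/2\pi}$.*

*b) If $a,b\to k\in(0,\infty)$ and $\Lambda\to\infty$, then $\rho^\downarrow/\sqrt\Lambda\to\sqrt{\gamma(k)/2\pi}$.*

*In particular, for fixed $a<b$, $\rho^\downarrow$ is of exact order $\sqrt L$ as $L\to\infty$.*

*Proof.* If $r\in[a,b]$ is a subgradient of $\log h_t$ at $w$, then $h_t(w')\ge h_t(w)e^{r(w'-w)}$ for all $w'$. Integrating against $\varphi_t$ gives $h_t(w)\le e_r(t,w)\le H(t,w)$. Taking $M=\bar H$ proves a).

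Put $v=\sqrt{2\pi t}\,q_t$. Then $h_t=vH$ on $[at,bt]$, while $h_t\le e_a+e_b$ elsewhere. Hence

$$h_t\le v\bar H+e_a+e_b. \tag{21}$$

We show that under $q_t$, the function $v$ is stochastically smaller than $\tilde U=e^{-N^2/2}$. Write $q(x)=\sqrt t\,q_t(\sqrt t x)$ and $\varphi=\varphi_1$, and fix $r>0$. We need $\{q\le\varphi(r)\}$ to have $q$-mass at least $\mathbf P(|N|\ge r)$, and may assume that $q$ exceeds $\varphi(r)$ somewhere. Let $x_1$ be the last point with $q(x_1)=\varphi(r)$. As $q/\varphi$ is log-convex, there is $r'$ such that

$$q(x_1+y)\ge\varphi(r)e^{-r'y-y^2/2}\qquad(y\in\mathbf R).$$

Integration gives $1\ge e^{(r'^2-r^2)/2}$, so $r'\le r$. Thus $q(x_1+y)\ge\varphi(r+y)$ for $y\ge0$, and the mass to the right of $x_1$ is at least $\mathbf P(N\ge r)$. The left tail is treated in the same way.

Since $\mathbb E\tilde U^{1/k-1}=\sqrt k$, the counterpart of (6) is

$$\mathcal M_{1-1/k}(1/\tilde U)=1/\sqrt{\gamma(k)},\qquad\mathcal M_{1-k}(\tilde U^{1/k}/\sqrt k)=\sqrt{\gamma(k)}. \tag{22}$$

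Take $M=\lambda\bar H+R(e_a+e_b)$ with $\lambda>\sqrt{\gamma(k)}$. By (21), $M/h_t\ge\min(\lambda/v,R)$. The argument at the end of Step 3 gives the upper bound in b).

For the lower bound, put $\vartheta=\delta^{-1/2}\to\infty$ and

$$h(y)=K\int_a^b e^{ry-\vartheta Lr^2/2}\,dr .$$

Then $\log h$ is convex with slopes in $[a,b]$, and (13) applies. We have $h_t=\int_a^be_r(t,\cdot)\,\pi_t(dr)$, where $\pi_t$ is the normal law with mean $z(t)=-c(t)/(\vartheta L-t)$ and variance $1/(\vartheta L-t)$, conditioned on $[a,b]$. Choose $K$ so that $z(L)=b$. Eventually $a\ge3b/4$, and then, as long as $z\ge a$,

$$z'=\frac{z-c'}{\vartheta L-t}\ge\frac b{4\vartheta L}.$$

So $z(\cdot)$ has an increasing inverse $t(z)$ on $[a,b]$, and $t_0=t(a)\ge L(1-4\vartheta\delta/b)=L(1-o(1))$.

For $z\in I=(a,b]$, let $A^z$ interpolate linearly the values $0,t_0,t(z)$ at times $0,T/2,T$. Put

$$\Delta=\sqrt{t_0}\,\big(B(t_0)/t_0-z\big),\qquad\eta=\sqrt{\frac{t_0}{2\pi k}}\;e^{-\Delta^2/2k}.$$

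As a function of $z\in\mathbf R$, $\eta$ is a probability density. Conditioning at $T/2$ and just before $T/2$ therefore gives (11).

Under $\mathbf Q_z$, the process $B$ on $[0,t(z)]$ is a Brownian motion plus an independent drift $r\sim\pi_{t(z)}$. Hence $\Delta=N+\sqrt{t_0}(r-z)$, with independent terms. Since $\vartheta\Lambda\to\infty$, the event conditioned on in $\pi_{t(z)}$ eventually has probability at least $1/3$ for every $z\in I$. So the density of $\sqrt{t_0}(r-z)$ is at most three times a centred normal density of variance at most $1/(\vartheta-1)$.

It follows, uniformly in $z$, that $\Delta\to N$ in law and that $\limsup\mathbb E_ze^{p\Delta^2/2k}<\infty$ for $p<k$. Arguing as for (20), with (22) in place of (6), we get $\nu(z)\ge(1-o(1))\sqrt{\gamma(k)L/2\pi}$ uniformly on $I$. As $|I|=\delta$, inequality (12) completes b).

For the last assertion, b) provides a fixed $a'\in(a,b)$ such that $\liminf_{L\to\infty}\rho^\downarrow(a',b,L)/\sqrt L>0$. Combine this with a) and the inclusion $\mathcal U(a',b)\subset\mathcal U(a,b)$. □

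## 3 An application to portfolio selection in hindsight

Consider a Black–Scholes market with zero interest, so that $S(s)=S(0)e^{\sigma B(s)-\sigma^2s/2}$ under the pricing measure. Ordentlich and Cover [11] price the claim which pays the terminal wealth of the best constant proportion in $[0,1]$, started from unit capital and chosen after the fact. Its price is $1+\sigma\sqrt{T/2\pi}$.

Estimate (9) lets us price hindsight over an infinite-dimensional class. Let $\mathcal C$ consist of the positive payoffs $f(S(T))$ of price $1$ for which $f(x)$ is nondecreasing and $f(x)/x$ is nonincreasing. These are the payoffs whose hedge neither sells short nor borrows. The class contains the constant proportions and every positive concave payoff of price $1$.

**THEOREM 3.**

*The price $P$ of the claim $\sup_{f\in\mathcal C}f(S(T))$ satisfies*

$$\frac{\sigma^2T}6\le P\le\frac{\sigma^2T}6+4\sigma\sqrt T+10 .$$

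*Proof.* As functions of $w=B(T)$, the members of $\mathcal C$ have logarithmic slopes in $[0,\sigma]$ and integrate to $1$ against $\varphi_T$. The proof of (9) uses nothing else; in particular it allows $a=0$. Applying it with $a=0$, $b=\sigma$ and $t=L=T$ gives the upper bound.

For the lower bound, fix $w\in(0,\sigma T)$. Take the member of $\mathcal C$ proportional to $e^{\sigma\min(0,B(T)-w)}$, which is a covered call. Let $q$ be its product with $\varphi_T$. Then

$$1=\int q(w+y)\,dy\le q(w)\int e^{\sigma\min(0,y)-wy/T}\,dy=\frac{q(w)}{m(w/T)} .$$

So at $B(T)=w$ the claim pays at least $m(w/T)/\varphi_T(w)$. Therefore $P\ge\int m(w/T)\,dw=\sigma^2T/6$. □

The leading part $T\,\Pi$ of the superhedge is Cover's universal portfolio with the parabolic density $6x(1-x)$ on the proportions $x\in[0,1]$.
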